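# A Short Proof of the Limit Theorem for Geodesic Minimal Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The geodesic minimal spanning tree (GMST) of Costa and Hero estimates the dimension and entropy of data on a manifold from the growth of a tree length. Their limit theorem rests on the Beardwood–Halton–Hammersley (BHH) theorem, which contains nearly all of its difficulty. We prove both together by writing the tree length as an integral of component counts and applying dominated convergence. No subadditivity, point process theory or approximation of the density is used. The density need not be bounded or continuous, every edge exponent $0<\gamma<m$ is allowed, and we obtain almost sure convergence and convergence of means. The printed GMST theorem needs some corrections, which we justify by counterexamples.*

## 1 Introduction

Suppose that $n$ signals are drawn at random from an $m$-dimensional surface in a space of high dimension. Neighboring signals are then about $n^{-1/m}$ apart. If an edge costs the $\gamma$-th power of its length, the cheapest tree joining them should cost about $n^{1-\gamma/m}$. The main theorem of Costa and Hero [4, Thm. 2] makes this precise: the exponent determines $m$, and the leading constant determines a Rényi entropy. Their proof changes variables and quotes the BHH theorem for the minimal spanning tree (MST). Our question is how short the argument can be when that theorem has to be proved too.

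Earlier approaches to the MST limit fall into three groups.

*Subadditive methods* [3, 14, 15, 8] treat uniform points first, usually through a Poisson sample. They reach general densities through step functions, and must control boundary effects along the way.

*Local weak convergence methods* [1, 10] compare the tree with a forest on an infinite Poisson process. The treatment of general densities in [10] invokes simultaneous uniqueness of percolation clusters, and gives convergence in $L^1$ or $L^2$. In both of these groups, unbounded support requires a further decomposition into annuli [15, 10, 11].

*Counting methods* are the closest to ours. Avram and Bertsimas [2] integrated expected component counts to obtain a series for the MST constant for uniform points. The law of large numbers for component counts at one scale is in Penrose [9, Ch. 13]. Schweinhart [13] combined these counts with packing to find the order of growth for Ahlfors regular measures. Divol and Polonik [6] obtained limits for persistence sums, including MST length, for densities on a cube that are bounded above and away from zero.

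We take the integral formula and cluster series from [2], the use of packing from [13], and conditioning on a typical sample point from [9, 10]. The Euclidean limit itself is known. What we contribute is a way of assembling these ideas that removes the remaining machinery. First, the density is handled in one step at its Lebesgue points, with no preliminary uniform case. Second, a single packing lemma supplies both concentration and domination. Third, applying that lemma in a ball whose radius depends on the scale handles unbounded support in one line, inequality (8), which we have not seen used for this purpose.

One qualification is necessary. Read literally, the theorem in [4] is false. Its assumption that the edge lengths converge must be understood in a relative sense, an unbounded parameter domain needs a tail condition, and convergence of means needs control of rare errors. An exponent is also misprinted. We prove all of its conclusions with these points repaired.

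Sec. 2 gives the setting and two lemmas, and Sec. 3 completes the proof. The later sections concern only the hypotheses. Sec. 4 gives the counterexamples, and Sec. 5 removes the edge hypothesis for a standard form of ISOMAP.

## 2 Background

### 2.1 A Four Point Example

The MST of the points $0,1,3,7$ on a line has length $7$. Join two points when their distance is at most $r$. The number of components, less one, equals $3$ for $r\in[0,1)$, $2$ for $r\in[1,2)$, $1$ for $r\in[2,4)$, and $0$ afterwards. Its integral is $3+2+2=7$. So the length can be computed without knowing which edges the tree uses.

### 2.2 Geometric Graph Setting

For a nonempty finite family $\mathcal X$ of points in $\mathbb R^m$, let
$$L_\gamma(\mathcal X)=\min_T\sum_{e\in T}|e|^\gamma ,$$
where $T$ ranges over spanning trees. The *$r$-graph* of $\mathcal X$ joins points at distance at most $r$, and $K(\mathcal X,r)$ denotes its number of components. Balls $B(x,r)$ are closed.

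**Lemma 1.** *For $\gamma>0$,*
$$L_\gamma(\mathcal X)=\int_0^\infty \gamma r^{\gamma-1}\,[K(\mathcal X,r)-1]\,dr .$$

*Proof.* The cost of a tree $T$ is $\int_0^\infty\gamma r^{\gamma-1}\,\#\{e\in T:|e|>r\}\,dr$. Deleting the edges longer than $r$ leaves a spanning forest contained in the $r$-graph, so there are at least $K(\mathcal X,r)-1$ such edges. Kruskal's tree is built by scanning edges in order of length and keeping those that close no cycle. Its edges of length at most $r$ span each component of the $r$-graph, so it attains equality for every $r$. ∎

**Lemma 2.** *At most $\max\{1,(4R/r)^m\}$ components of the $r$-graph meet a given ball of radius $R$. Consequently, inserting, deleting or moving one point changes $K(\mathcal X,r)$ by at most $4^m$.*

*Proof.* Choose a point in the ball from each such component. These points are more than $r$ apart. If there are at least two, then $r<2R$, and the balls of radius $r/2$ around them are disjoint and lie in a ball of radius $2R$. Comparing volumes gives the bound. Taking $R=r$, an inserted point is adjacent to $j\le4^m$ components. It changes $K$ by $1-j\in[1-4^m,1]$, which gives the second claim. ∎

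### 2.3 Standard Tools

Besides basic integration theory, the Borel–Cantelli lemma and the strong law of large numbers, we use two general facts.

**Lebesgue differentiation theorem.** *If $p\in L^1(\mathbb R^m)$, then almost every $x$ is a Lebesgue point: for every ball $B$, $\int_B|p(x+\delta z)-p(x)|\,dz\to0$ as $\delta\to0$.*

**Bounded differences inequality [7].** *If a function $F$ of $n$ independent variables changes by at most $c$ when one variable is changed, then $P(|F-EF|\ge u)\le2\exp(-2u^2/(nc^2))$ for $u>0$.*

## 3 Spanning Tree Limits on Embedded Manifolds

Throughout, $0<\gamma<m$ and $\alpha=(m-\gamma)/m$.

### 3.1 The BHH Theorem in $\mathbb R^m$

**Theorem 1.** *Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^m$ with density $p$, and let $\mathcal X_n=\{X_1,\dots,X_n\}$. Suppose that $p$ has bounded support or, more generally, that*
$$E|X_1|^s<\infty\quad\text{for some } s>\gamma/\alpha. \tag{1}$$
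*Then*
$$\frac{L_\gamma(\mathcal X_n)}{n^\alpha}\to\beta_m\int_{\mathbb R^m}p^\alpha(x)\,dx\in(0,\infty)\qquad(a.s.), \tag{2}$$
*and the means converge to the same limit. The constant $\beta_m$ depends only on $m$ and $\gamma$.*

*Proof of Thm. 1.* Put $h_n(t)=[K(\mathcal X_n,tn^{-1/m})-1]/n\in[0,1]$. Substituting $r=tn^{-1/m}$ in Lemma 1 gives
$$\frac{L_\gamma(\mathcal X_n)}{n^\alpha}=\int_0^\infty\gamma t^{\gamma-1}h_n(t)\,dt. \tag{3}$$
We find the limit of $h_n$, dominate it, and integrate.

*Step 1: the limit at a fixed $t>0$.* Let $C_i$ be the size of the component of $X_i$ in the $tn^{-1/m}$-graph. The number of components is $\sum_i1/C_i$, so
$$Eh_n(t)=E[1/C_1]-1/n.$$

Condition on $X_1=x$, where $x$ is a Lebesgue point with $p(x)>0$. Move $x$ to the origin and magnify by $(np(x))^{1/m}$. The connection radius becomes $\tau=tp(x)^{1/m}$. The other points are independent with density $q_n/n$, where
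$$q_n(z)=\frac{p\big(x+(np(x))^{-1/m}z\big)}{p(x)}\to1\quad\text{in } L^1\text{ on every ball.}$$

Set $z_0=0$. Let $A_k(\tau)$ be the bounded set of $z=(z_1,\dots,z_k)$ for which the $\tau$-graph of $z_0,\dots,z_k$ is connected, and let $U(z)=\bigcup_{i=0}^kB(z_i,\tau)$. The event $C_1=k+1$ says that some $k$ of the other points form such a configuration and the rest avoid $U(z)$. Hence
$$P(C_1=k+1\mid X_1=x)=\binom{n-1}{k}\frac1{n^{k}}\int_{A_k(\tau)}\prod_{i=1}^kq_n(z_i)\,\Big(1-\frac1n\int_{U(z)}q_n\Big)^{n-1-k}dz, \tag{4}$$
with no outer integration when $k=0$.

The prefactor tends to $1/k!$. The product tends to $1$ in $L^1(A_k(\tau))$. The last factor lies in $[0,1]$ and tends pointwise to $e^{-\operatorname{vol}U(z)}$. We may therefore pass to the limit in (4) for each $k$. Values $C_1>N$ contribute at most $1/N$ to the conditional mean of $1/C_1$, uniformly in $n$, so
$$E[1/C_1\mid X_1=x]\to\kappa(\tau):=\sum_{k=0}^\infty\frac1{(k+1)!}\int_{A_k(\tau)}e^{-\operatorname{vol}U(z)}\,dz. \tag{5}$$
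The function $\kappa$ depends only on $m$, and its $k=0$ term is positive. By bounded convergence in $x$,
$$Eh_n(t)\to h(t):=\int_{\{p>0\}}p(x)\,\kappa\big(tp(x)^{1/m}\big)\,dx. \tag{6}$$

Lemma 2 and the bounded differences inequality give
$$P(|h_n(t)-Eh_n(t)|\ge u)\le2e^{-2nu^2/16^m}.$$
This is summable in $n$, so
$$h_n(t)\to h(t)\qquad(a.s.). \tag{7}$$

*Step 2: domination.* Let $S_n=n^{-1}\sum_{i\le n}|X_i|^s$. At most $nS_nR^{-s}$ sample points lie outside $B(0,R)$, so at most that many components miss this ball. Lemma 2 counts the others, giving
$$h_n(t)\le(4R/t)^m+S_nR^{-s}.$$
Choose $R=t^{m/(m+s)}$. Then
$$h_n(t)\le\min\{1,\,(4^m+S_n)\,t^{-\theta}\},\qquad\theta=\frac{ms}{m+s}. \tag{8}$$
The condition $s>\gamma/\alpha$ is equivalent to $\theta>\gamma$. Thus $t^{\gamma-1}\min\{1,ct^{-\theta}\}$ is integrable on $(0,\infty)$ for every finite $c$.

*Step 3: integration.* By (7) and Fubini's theorem, almost surely $h_n(t)\to h(t)$ for almost every $t$. By the strong law, $\sup_nS_n<\infty$ almost surely. So (8) permits dominated convergence in (3) along almost every sample sequence. It also applies to the means, by (6) and the bound $Eh_n(t)\le\min\{1,(4^m+E|X_1|^s)t^{-\theta}\}$.

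In both cases the limit is the finite number
$$\int_0^\infty\gamma t^{\gamma-1}h(t)\,dt=\underbrace{\int_0^\infty\gamma\tau^{\gamma-1}\kappa(\tau)\,d\tau}_{=:\ \beta_m}\ \cdot\int_{\mathbb R^m}p^{1-\gamma/m}(x)\,dx,$$
by Tonelli's theorem and the substitution $\tau=tp(x)^{1/m}$. Both factors are positive, so both are finite. ∎

Taking $p$ uniform on the unit cube shows that $\beta_m$ is the constant used in [4].

### 3.2 Passage to Embedded Manifolds

Let $\varphi$ be a diffeomorphism from $\mathbb R^m$, or from an open subset of it, onto a smooth manifold $\mathcal M\subset[0,1]^d$. Write $J_\varphi$ for its Jacobian matrix, $g=\sqrt{\det(J_\varphi^TJ_\varphi)}$, and $\mu_{\mathcal M}$ for the volume measure.

Given points $\mathcal Y_n=\{Y_1,\dots,Y_n\}$ on $\mathcal M$, set $X_i=\varphi^{-1}(Y_i)$. An algorithm such as ISOMAP or C-ISOMAP supplies a symmetric matrix of estimates $e^{(n)}_{ij}\in[0,\infty]$ of the distances $|X_i-X_j|$. The GMST length is
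$$L^{\mathcal M}_\gamma(\mathcal Y_n)=\min_T\sum_{\{i,j\}\in T}\big(e_{ij}^{(n)}\big)^\gamma .$$
We measure the error of the matrix by
$$\eta_n=\max_{i<j\le n}\left|\frac{e^{(n)}_{ij}}{|X_i-X_j|}-1\right|.$$

The following is the main theorem of [4] in corrected form. It does not require $\varphi$ to be conformal.

**Theorem 2.** *Let $2\le m\le d$ and $0<\gamma<m$. Let $Y_1,Y_2,\dots$ be i.i.d. with density $f$ with respect to $\mu_{\mathcal M}$. Suppose that $X_1$ satisfies (1), as it does whenever $f$ has compact support in $\mathcal M$. Suppose also that the edge lengths converge, in the sense that $\eta_n\to0$ a.s. Then, for $d'>0$, almost surely*
$$\frac{L^{\mathcal M}_\gamma(\mathcal Y_n)}{n^{(d'-\gamma)/d'}}\to
\begin{cases}
\infty,&d'<m,\\[2pt]
\displaystyle\beta_m\int_{\mathcal M}f^\alpha(y)\,g^{-\gamma/m}(\varphi^{-1}(y))\,\mu_{\mathcal M}(dy),&d'=m,\\[2pt]
0,&d'>m.
\end{cases} \tag{9}$$
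*If the $\eta_n$ are also bounded by a constant, the means converge to the same limits.*

*Proof of Thm. 2.* Since $\mu_{\mathcal M}(dy)=g(x)\,dx$, the density of $X_i$ is $p=(f\circ\varphi)\,g$. Therefore
$$\int p^\alpha\,dx=\int_{\mathcal M}f^\alpha\,(g\circ\varphi^{-1})^{\alpha-1}\,d\mu_{\mathcal M},\qquad\alpha-1=-\gamma/m.$$
Comparing the two costs of each spanning tree gives
$$\max\{0,1-\eta_n\}^\gamma L_\gamma(\mathcal X_n)\le L_\gamma^{\mathcal M}(\mathcal Y_n)\le(1+\eta_n)^\gamma L_\gamma(\mathcal X_n). \tag{10}$$
So Thm. 1 gives (9) for $d'=m$.

If $\eta_n\le b$, then $L^{\mathcal M}_\gamma(\mathcal Y_n)/n^\alpha$ is at most $(1+b)^\gamma L_\gamma(\mathcal X_n)/n^\alpha$. This bound converges almost surely, and its means converge to the same constant. Fatou's lemma, applied to the smaller variable and to the difference of the two, gives convergence of the means.

The cases $d'\ne m$ follow on multiplying by $n^{\gamma/d'-\gamma/m}$, since the limit at $d'=m$ is positive and finite. ∎

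The choice of $\eta_n$ as the measure of error costs no generality. By Thm. 1, under (1) the almost sure conclusion (9) is *equivalent* to $L^{\mathcal M}_\gamma(\mathcal Y_n)/L_\gamma(\mathcal X_n)\to1$ a.s. This is the consequence that [4] draws from its edge hypothesis, so our proof covers every reading of that hypothesis under which the inference is valid. As we recall it, the journal version [5] also adopts a uniform relative error condition.

#### 3.2.1 Isometric Embeddings

Here $g=1$. Hence $\frac m\gamma\big[\log(L^{\mathcal M}_\gamma(\mathcal Y_n)/n^\alpha)-\log\beta_m\big]$ converges almost surely to the intrinsic entropy $\frac1{1-\alpha}\log\int_{\mathcal M}f^\alpha\,d\mu_{\mathcal M}$.

#### 3.2.2 Conformal Embeddings

If $J_\varphi^TJ_\varphi=c(x)I_m$, then $g=c^{m/2}$ and the weight in (9) is $c^{-\gamma/2}$. This agrees with the special cases listed in [4]. It confirms that the exponent $-\gamma/d$ in the general statement there should read $-\gamma/m$.

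## 4 Role of the Hypotheses

In these examples $d=2m$ and $\varphi(x)=(\psi(x_1),\dots,\psi(x_m))$. Here $\psi:\mathbb R\to[0,1]^2$ is a smooth embedded unit speed curve that is straight on $[0,1]$ and spirals at both ends. Thus $\varphi$ is isometric, and it is affine on the unit cube.

### 4.1 Convergence of Each Edge Is Not Enough

Take $p$ uniform on the cube and $e^{(n)}_{ij}=|X_i-X_j|+n^{-1/(2m)}$ for $i\ne j$. Every entry converges to the correct distance. However,
$$L_\gamma^{\mathcal M}(\mathcal Y_n)/n^\alpha\ge(n-1)\,n^{-\gamma/(2m)-\alpha}\to\infty.$$

The failure can also occur for ISOMAP itself. Under its $\epsilon$-rule, $e_{ij}^{(n)}$ is the shortest path length in the $\epsilon_n$-graph of $\mathcal Y_n\subset\mathbb R^d$. Take $p(x)=4m\,x_1^{4m-1}$ on $(0,1)^m$, and put $\epsilon_n=n^{-1/(2m)}$ and $\delta_n=n^{-2/(3m)}$.

Cut a closed subcube of $(0,1)^m$ into cells of side comparable to $\delta_n$. Each cell is empty with probability at most $e^{-cn^{1/3}}$, so almost surely all are occupied for large $n$. For fixed $i,j$, divide the segment $[X_i,X_j]$ into $O(1/\epsilon_n)$ pieces of length at most $\epsilon_n/2$, and move the interior division points to nearby sample points. This gives
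$$0\le e_{ij}^{(n)}-|X_i-X_j|=O(\delta_n/\epsilon_n)\to0.$$

On the other hand, the $4m$-th powers of the first coordinates are uniform. So the gap between the two smallest first coordinates, multiplied by $n^{1/(4m)}$, converges in law to a positive variable. With probability tending to one this gap exceeds $\epsilon_n$. The graph is then disconnected and the GMST length is infinite.

### 4.2 A Tail Condition Is Needed

This phenomenon is known for tours [12] and nearest neighbor graphs [11, Thm. 2.4], and we adapt the example of [11]. Let $R_j=j\,2^{j\alpha/\gamma}$, and let $p=2^{-j}$ on the disjoint cubes $Q_j=(R_j,0,\dots,0)+[0,1]^m$, $j\ge1$. Use exact edge lengths. Then $\int p^\alpha<\infty$, and $E|X_1|^s<\infty$ for every $0<s<\gamma/\alpha$.

For $n=2^j$ with $j$ large, both $Q_1$ and $Q_j$ are occupied with probability at least $1/2$. The tree then has an edge of length at least $R_j-R_{j-1}-1\ge cR_j$, so $L_\gamma(\mathcal X_n)/n^\alpha\ge(cj)^\gamma$. Both conclusions fail at $d'=m$. In particular, the threshold $\gamma/\alpha$ in (1) cannot be lowered.

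### 4.3 The Mean Requires Control of Rare Errors

Take $p$ uniform on the cube, and let $V$ be an independent uniform variable on $(0,1)$. Use exact distances, except that all are multiplied by $n^{2/\gamma}$ when $V\le1/n$. Almost surely $\eta_n=0$ for large $n$. Yet $EL^{\mathcal M}_\gamma(\mathcal Y_n)\ge n\,EL_\gamma(\mathcal X_n)$, so the normalized mean diverges at $d'=m$.

## 5 Application

For isometric embeddings and the $\epsilon$-rule, disconnection is the only way that ISOMAP can spoil the limit.

**Corollary.** *Let $\varphi:\mathbb R^m\to\mathcal M$ be isometric, and let the sample be as in Thm. 2, with (1) in force. Use the ISOMAP matrix for any radii $\epsilon_n$, possibly data dependent, that make the $\epsilon_n$-graph of $\mathcal Y_n$ connected. Then (9) holds almost surely and for the means, with no assumption on $\eta_n$.*

*Proof.* We have $e_{ij}^{(n)}\ge|Y_i-Y_j|$, with equality on the edges of the $\epsilon_n$-graph. This graph is connected, so it contains Kruskal's tree for $\mathcal Y_n\subset\mathbb R^d$. Since $\varphi$ is 1-Lipschitz,
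$$L^{\mathcal M}_\gamma(\mathcal Y_n)=L_\gamma(\mathcal Y_n)\le L_\gamma(\mathcal X_n). \tag{11}$$

For a lower bound, fix $\lambda>1$ and $R>0$. The map $\varphi$ is injective and $C^1$, with $J_\varphi^TJ_\varphi=I_m$. By compactness, for all small $r$ and all $x,x'\in B(0,R)$,
$$|\varphi(x)-\varphi(x')|\le r\quad\Longrightarrow\quad|x-x'|\le\lambda r.$$
Delete from both samples the $N_n$ points with $|X_i|>R$. Lemma 2, in dimensions $d$ and $m$, then gives
$$K(\mathcal Y_n,r)\ge K(\mathcal X_n,\lambda r)-(4^d+4^m)N_n.$$
Put $r=tn^{-1/m}$, apply (7) and the strong law, and let $R\to\infty$ through the integers. This yields
$$\liminf_n K(\mathcal Y_n,tn^{-1/m})/n\ge h(\lambda t)\qquad(a.s.).$$
By Lemma 1, Fubini's theorem and Fatou's lemma,
$$\liminf_nL_\gamma(\mathcal Y_n)/n^\alpha\ge\lambda^{-\gamma}\beta_m\int p^\alpha\qquad(a.s.).$$
Let $\lambda\downarrow1$ along a sequence and combine with (11). The means and the cases $d'\ne m$ follow as in Thm. 2. ∎

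## 6 Conclusion

The GMST limit theorem, including the BHH theorem on which it depends, follows from an integral identity, a packing bound and one binomial calculation. Counting components makes this possible because a component of size $N$ gives each of its points weight $1/N$. Large clusters are then negligible, and their geometry never has to be examined. For C-ISOMAP and for the nearest neighbor rule of ISOMAP, the accuracy of the edge matrix remains a hypothesis, as it is in [4].
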